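# Blind Online Algorithms for Convex Case Capital Investment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A factory can read the price of a machine before buying it, but it may learn the production cost only from its own bills. We call an online algorithm *blind* if it sees only the prices, a ranking of the machines, and its past bills. In the convex case with distinct prices, the ranking is just the price order. We ask how well a blind algorithm can do for the γ-restricted convex case, in which every price is at least γ times the production cost. We show that (1) for any $\gamma\ge2$, the optimal deterministic competitive ratio is exactly 5, and it is exactly $\min\{\mu,5-4/\mu\}$ if the production costs are known to lie within a factor $\mu$ of one another (Theorems 3.3 and 4.1); (2) for any $\gamma\ge3$, if all machines are available from the start, the optimal randomized ratio is exactly an explicit constant $\rho^*\approx3.4164$ (Theorems 5.2 and 5.3); (3) for any $\gamma\ge2$, if machines appear over time, the optimal randomized ratio lies between $\rho^*$ and $3.667$. Finally, we show that (4) as $\gamma\to0$, the optimal deterministic ratio is $(1+o(1))/\sqrt\gamma$ (Theorem 6.1).

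**KEYWORDS:** Capital Investment, Convex Case, Hidden Production Costs, Competitive Ratio, γ-Restricted

## 1 Introduction

### 1.1 Background and Motivation

In the online capital investment problem of Azar, et al. [1], a factory serves an unknown number of requests with machines that come onto the market over time. Each machine has a *capital cost* (its price) and a *production cost* per unit. The problem is *convex* if a lower production cost never comes with a lower price.

For the convex case, Azar, et al. gave the $(4+2\sqrt2)$-competitive algorithm CONVEX. Itoh [6] introduced the *γ-restricted* case, in which every price is at least γ times the production cost. He proved that for $\gamma\ge6$, the ratio of CONVEX with suitable parameters lies between 5 and $5+4/(\gamma-4)$, and he asked for an algorithm with ratio below 5.

Smaller ratios are known in the *static* case, where all machines are available from the start. Doubling algorithms achieve 4 (Damaschke [5], and Bejerano, et al. [3], who also allow running costs that fall with time), and Meng [10] showed that 4 is optimal. The optimal randomized ratio is $e$ (Lotker, et al. [8] and Azar, et al. [2]).

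These algorithms compute offline optima, so they need the production costs of machines that they have never bought. CONVEX needs much less. When production costs are distinct, every decision after its first purchase depends only on the prices, on which machine is better than which, and on what it has paid so far. By convexity, the price tags already show which machine is better, unless the prices are equal.

This suggests a question that does not seem to have been asked: *What is the best competitive ratio for a factory that learns production costs only by paying them?* In particular, is Itoh's constant 5 a weakness of one algorithm, or is it the value of this problem?

### 1.2 Main Results

We show that 5 is the value of the problem. For the γ-restricted convex case with $\gamma\ge2$, (1) a blind algorithm RULER is 5-competitive, even if machines appear over time (Theorem 3.3). This improves the bound $5+4/(\gamma-4)$, over a wider range of γ and with less information. Conversely, (2) no deterministic blind algorithm has a smaller ratio, even in the static case (Theorem 4.1). More generally, for $\gamma\ge2$ the optimal ratio is $\min\{\mu,5-4/\mu\}$ when the production costs are known to lie within a factor $\mu$ of one another.

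For randomized algorithms, define for $r>1$

$$\rho_r=\frac12\left(1+\frac r{\ln r}+\sqrt{\Big(\frac r{\ln r}-1\Big)^2+\frac{4(r-1)}{\ln^2r}}\right),\qquad \rho^*=\min_{r>1}\rho_r\approx3.4164. \tag{1}$$

We show that (3) in the static case with $\gamma\ge3$, the optimal blind ratio is exactly $\rho^*$, and (4) when machines appear over time and $\gamma\ge2$, it lies between $\rho^*$ and $\rho_2<3.667$ (Theorems 5.2 and 5.3). We do not close this last gap. Thus, in the static case with $\gamma\ge3$, the blind counterparts of 4 and $e$ are 5 and $\rho^*$.

The γ-restriction is essential here. We show that (5) the optimal deterministic blind ratio is $(1+o(1))/\sqrt\gamma$ as $\gamma\to0$ (Theorem 6.1). However, (6) the upper bounds in (1), (3), and (4) hold without the γ-restriction if a production cost is disclosed at the moment of purchase (Theorem 6.2).

Several tools come from online bidding [4]: geometric budgets, their random shift, the recurrence that ends the proof of Theorem 4.1, and inverse-square weights in the lower bound. The schedule of RULER is a binary counter, similar to the restart schedule of Luby, et al. [9]. Kao, et al. [7] studied the related task of dividing effort among processes that may have to be restarted.

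## 2 Preliminaries

A *sequence* $\sigma$ consists of one request at each time $1,\dots,n$ and finitely many machines $m=(t,c,p)$. The machine $m$ can be bought at any time $j\ge t$ for the price $c>0$. It then produces any number of units at the cost $p\ge0$ each. At time $j$, an algorithm may buy machines, and it must then produce one unit on a machine that it owns. The cost $q_j$ of this unit is its $j$th *bill*. Some machine is available at time 1, and $c_0$ denotes the lowest price at that time.

All sequences in this paper are *convex*: $p<p'$ implies $c\ge c'$ for any two machines. A sequence is *γ-restricted* if $p\le c/\gamma$ for every machine, and *static* if $t=1$ for every machine. It has *spread at most* $\mu$ if $p\le\mu p'$ for any two machines. The value $\mu=\infty$ imposes no condition, and we put $1/\infty=0$.

By convexity, there is a linear order $\prec$ on the machines such that $m\prec m'$ implies $c\le c'$ and $p\ge p'$. Each sequence comes with such an order, its *ranking*, and we say that $m'$ is *better* than $m$ if $m\prec m'$.

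**Definition 2.1:** An online algorithm is *blind* if its decisions at time $j$ depend only on the arrival times, prices, and ranking of the machines available so far, and on $q_1,\dots,q_{j-1}$. It is *half-blind* if it also learns the production cost of each machine on buying it, and may buy again before producing. In both cases it may know γ and μ.

**Definition 2.2:** Let $\mathrm{ON}(\sigma)$ and $\mathrm{OPT}(\sigma)$ be the total costs of an online algorithm ON and of an optimal offline solution. We say that ON is *ρ-competitive* on a class of sequences if $\mathbf E[\mathrm{ON}(\sigma)]\le\rho\cdot\mathrm{OPT}(\sigma)$ for every fixed $\sigma$ in the class.

An offline solution is *normal* if it uses machines $m_1\prec\dots\prec m_k$ in consecutive time intervals and buys no others. Some optimal solution is normal, since one may always produce on the best machine owned. In the static case we may take $k=1$. For a normal solution, we write $x_1,\dots,x_k$ for its prices, $X$ for their sum, and $Y$ for its total production cost. Note that $x_i\ge c_0$ for each $i$.

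## 3 Competitive Ratio of the Algorithm RULER

### 3.1 Description of the Algorithm RULER

The algorithm has parameters $a$, $b$, and $\theta>0$, where $a\le c_0\le2a$ and $b$ belongs to $L=\{a,2a,4a,\dots\}$. The *level* $\ell(x)$ of a machine of price $x$ is the least $s\in L$ with $x\le2s$. For $x\ge a$, let $\langle x\rangle$ be the largest element of $L$ that is at most $x$. Then $\ell(x)\le\langle x\rangle\le x$.

The algorithm keeps a clock that is driven by its bills:

$$w_{-1}=0,\qquad w_0=b,\qquad w_j=w_{j-1}+q_j/\theta .$$

**The Online Algorithm RULER** (at time $j\ge1$):

**Step 1:** Call an available machine *due* if some multiple of its level lies in $(w_{j-2},w_{j-1}]$.

**Step 2:** If there is a due machine, buy the best one, unless a machine at least as good is already owned.

**Step 3:** Produce the $j$th unit on the best machine owned.

This algorithm is blind. At time 1, the due machines are the available ones of price at most $2b$, and these include a machine of price $c_0$. So for a γ-restricted sequence,

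$$c_0/\gamma\ge q_1\ge q_2\ge\dots\ge q_n. \tag{2}$$

### 3.2 Upper Bound for Competitive Ratio of the Algorithm RULER

The total production cost of RULER is $\theta(w_n-b)$. The following lemmas bound the capital cost by the clock, and the clock by the offline cost.

**Lemma 3.1:** *The total capital cost of RULER is at most $4\langle w_n\rangle-2b$.*

**Lemma 3.2:** *For any normal offline solution,*

$$w_n\le b-a+\sum_{i=1}^k\ell(x_i)+\frac{Y+q_1}{\theta}.$$

The proofs are given in Appendices A and B, respectively.

**Theorem 3.3:** *Let $\gamma\ge2$ and $1\le\mu\le\infty$. On γ-restricted convex sequences of spread at most μ, there is a deterministic blind algorithm that is $\min\{\mu,5-4/\mu\}$-competitive. In particular, RULER with $a=b=c_0$ and $\theta=1$ is 5-competitive on all γ-restricted convex sequences.*

**Proof:** If $\mu\le4$, the minimum equals μ. Buying a machine of price $c_0$ and keeping it costs at most $c_0+\mu Y\le\mu\cdot\mathrm{OPT}(\sigma)$.

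Let $\mu>4$ and $\rho=5-4/\mu$. Run RULER with $a=b=c_0$ and $\theta=1$, but subtract $f=q_1/\mu$ from every bill before adding it to the clock. Call this blind algorithm ON. For $\mu=\infty$ it is RULER itself.

Every production cost is at least $f$. So ON acts as RULER does on the sequence $\sigma'$ in which all production costs are lowered by $f$. Every solution costs exactly $nf$ less on $\sigma'$ than on $\sigma$. Lemmas 3.1 and 3.2 and equation (2), applied to $\sigma'$, give

$$\mathrm{ON}(\sigma)\le5w_n-3c_0+nf,\qquad \mathrm{OPT}(\sigma)\ge w_n-\frac{c_0}2+nf .$$

Since $w_n-c_0\le nq_1(1-1/\mu)$, we have $(\rho-1)nf=4(1-1/\mu)nf\ge4(w_n-c_0)/\mu$. Thus

$$\rho\cdot\mathrm{OPT}(\sigma)\ge\rho\Big(w_n-\frac{c_0}2\Big)+nf+\frac{4(w_n-c_0)}\mu=5w_n-\Big(\frac52+\frac2\mu\Big)c_0+nf\ge\mathrm{ON}(\sigma),$$

where the last inequality uses $\mu>4$. ∎

## 4 General Lower Bound for Deterministic Algorithms

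Let $g=\lceil\gamma\rceil$, and let $N>g$ be an integer. For integers $g<x\le N+1$ and $y\ge1$, define a static sequence $\sigma(x,y)$ as follows. There are $y$ requests and one machine of each price $g,g+1,\dots,N$. Machines of price less than $x$ have production cost 1, and the others have production cost $1/\mu$.

This sequence is convex and γ-restricted, and it has spread at most μ. We call $\sigma(N+1,y)$ *flat*. A half-blind algorithm acts on $\sigma(x,y)$ as it does on the flat sequence, up to and including its first purchase of price at least $x$. A purchase is a *record* if its price exceeds those of all earlier purchases.

**Theorem 4.1:** *Let $\gamma>0$, $1\le\mu\le\infty$, and $\rho<\min\{\mu,5-4/\mu\}$. No deterministic half-blind algorithm is ρ-competitive on static γ-restricted convex sequences of spread at most μ.*

**Proof:** Assume that ON is such an algorithm, so that $1\le\rho<\mu$. Run it on the flat sequence with requests that never stop. Let $c_1<\dots<c_K$ be the prices of its records, bought at times $1=t_1\le\dots\le t_K$, and let $S_i=c_1+\dots+c_i$.

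We have $c_K=N$. Otherwise ON pays at least $y$ on $\sigma(N,y)$, while OPT pays at most $N+y/\mu$, and this contradicts $\rho<\mu$ for large $y$.

Fix $i<K$ and let $t=t_{i+1}$. The sequences $\sigma(N+1,t)$ and $\sigma(c_i+1,t)$ give, respectively,

$$S_{i+1}+t\le\rho(g+t),\qquad S_{i+1}+t-1\le\rho(c_i+1+t/\mu).$$

Multiply the first inequality by $1-\rho/\mu$ and the second by $\rho-1$, and add them. The terms in $t$ cancel. After division by $\rho(1-1/\mu)$, we obtain

$$S_{i+1}\le R_0c_i+D,\qquad R_0=\frac{\rho-1}{1-1/\mu}<4, \tag{3}$$

where $D$ depends only on $\rho$, $\mu$, and $g$. The flat sequence with one request gives $c_1\le\rho(g+1)$. Since $c_K=N$, equation (3) forces $K\to\infty$ as $N\to\infty$.

Fix $R$ with $R_0<R<4$. Since $c_i\ge i$, there is an $i_0\ge2$, independent of $N$, such that $S_{i+1}\le Rc_i=R(S_i-S_{i-1})$ for $i_0\le i<K$. For these $i$, the quotients $z_i=S_i/S_{i-1}$ satisfy

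$$z_{i+1}\le R(1-1/z_i)\le\min\{R,\;Rz_i/4\}.$$

Hence $1<z_K\le R(R/4)^{K-i_0-1}$, which is false for large $N$. ∎

## 5 Competitive Ratio of Randomized Algorithms

The number $\rho_r$ in equation (1) is the larger eigenvalue of the symmetric matrix

$$M_r=\begin{pmatrix}r/\ln r&\sqrt{r-1}/\ln r\\ \sqrt{r-1}/\ln r&1\end{pmatrix}.$$

It exceeds both diagonal entries, and it has an eigenvector $(1,v)$ with $v>0$.

**Lemma 5.1:** *Let $r^*$ be a stationary point of $r\mapsto\rho_r$, and let $(1,v)$ be the above eigenvector of $M_{r^*}$. Then $\rho_{r^*}=\rho^*$, and the number $A=(1+v^2)\rho^*-v^2$ satisfies*

$$r+2v\sqrt{r-1}\ge A\ln r\qquad\text{for any } r\ge1 .$$

The proof is given in Appendix C. To five decimal places, $\rho_{2.95}=3.41646$, $\rho_{2.975}=3.41638$, and $\rho_3=3.41646$. So there is a stationary point $r^*\in(2.95,3)$, which we fix from now on.

### 5.1 Upper Bounds for Randomized Algorithms

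In the static case, a level never needs to be considered twice, and so the base need not be 2. For $r>1$, the algorithm LADDER is obtained from RULER by the following changes.

- We take $b=a$ with $a\le c_0\le ra$, and $L=\{a,ar,ar^2,\dots\}$.
- The level $\ell(x)$ is the least $s\in L$ with $x\le rs$.
- A machine is due at time $j$ when its level itself lies in $(w_{j-2},w_{j-1}]$.

Equation (2) and the inequality $\ell(x)\le\langle x\rangle$ remain true.

We randomize both algorithms in the same way, with $r=2$ for RULER. Let

$$\kappa=\frac r{\ln r},\qquad\lambda=\frac{1-1/r}{\ln r},\qquad\theta=\frac{\kappa}{\rho_r-1},\qquad a=b=c_0r^{-U},$$

where $U$ is uniform on $[0,1)$. The characteristic equation $(\rho_r-\kappa)(\rho_r-1)=\kappa\lambda$ gives

$$\kappa+\lambda\theta=1+\kappa/\theta=\rho_r. \tag{4}$$

**Theorem 5.2:** *On γ-restricted convex sequences, the following holds.*

*(a) If $\gamma\ge2$, randomized RULER is $\rho_2$-competitive, where $\rho_2<3.667$.*

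*(b) If $\gamma\ge3$, randomized LADDER with $r=r^*$ is $\rho^*$-competitive on static sequences.*

**Proof:** Fix a normal optimal solution, with $k=1$ in case (b), and let $Y'=Y+c_0/\gamma$. We claim that for every $U$, the capital cost $\mathrm{ON}_c$ and the clock satisfy

$$\mathrm{ON}_c\le\frac{r^2\langle w_n\rangle-ra}{r-1},\qquad w_n\le\sum_{i=1}^k\langle x_i\rangle+\frac{Y'}\theta. \tag{5}$$

For RULER, this follows from Lemmas 3.1 and 3.2 and equation (2).

LADDER buys at most one machine of each level $s\le\langle w_n\rangle$, at a price of at most $rs$, and none of a higher level. This gives the first inequality. For the second, let $d$ be the last time at which LADDER produces on a machine worse than $m_1$. The machine $m_1$ is not due at any of the times $1,\dots,d$, so $w_{d-1}<\ell(x_1)$. The bills after time $d$ sum to at most $Y$. Hence $w_n\le\ell(x_1)+(q_d+Y)/\theta$. If there is no such $d$, then $w_n\le a+Y/\theta$. This proves equation (5).

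For any fixed $x\ge c_0$, the number $\log_r(x/\langle x\rangle)$ is uniform on $[0,1)$, so $\mathbf E\langle x\rangle=\lambda x$. In particular, $\mathbf E[a]=\lambda c_0$. By equation (5), $w_n$ is at most $W=X+Y'/\theta$, which does not depend on $U$. Therefore

$$\begin{aligned}\mathbf E[\mathrm{ON}(\sigma)]&\le\frac{\lambda(r^2W-rc_0)}{r-1}+\theta\lambda X+Y'-\theta\lambda c_0\\&=(\kappa+\lambda\theta)X+\Big(1+\frac\kappa\theta\Big)Y'-\Big(\frac1{\ln r}+\lambda\theta\Big)c_0 .\end{aligned}$$

By equation (4), the first two terms sum to $\rho_r(\mathrm{OPT}(\sigma)+c_0/\gamma)$. Moreover,

$$\frac1{\ln r}+\lambda\theta=\rho_r-\Big(1-\frac1r\Big)\kappa\ge\frac{\rho_r}r .$$

In both cases $\gamma\ge r$, and so $\mathbf E[\mathrm{ON}(\sigma)]\le\rho_r\cdot\mathrm{OPT}(\sigma)$. ∎

### 5.2 General Lower Bound for Randomized Algorithms

**Theorem 5.3:** *For any $\gamma>0$ and $\rho<\rho^*$, no randomized half-blind algorithm is ρ-competitive on static γ-restricted convex sequences.*

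**Proof:** We use the sequences of Section 4 with $\mu=\infty$, and $v$ and $A$ from Lemma 5.1. Define positive weights $\alpha_y$ for $1\le y\le N$ and $\beta_x$ for $g<x\le N$ by their tails:

$$\sum_{y\ge t}\alpha_y=\frac1t\quad(1\le t\le N),\qquad\sum_{x>c}\beta_x=\frac1c\quad(g\le c<N).$$

For an algorithm ALG, let

$$F(\mathrm{ALG})=\sum_x\beta_x\,\mathrm{ALG}(\sigma(x,N))+v^2\sum_y\alpha_y\,\mathrm{ALG}(\sigma(N+1,y)).$$

Let $H=\sum_{t=1}^N1/t$. Summing the tails gives $\sum_y\alpha_yy=H$ and $\sum_x\beta_xx\le1+H$. Since $\mathrm{OPT}(\sigma(x,N))\le x$ and $\mathrm{OPT}(\sigma(N+1,y))=g+y$, we have

$$F(\mathrm{OPT})\le(1+v^2)\ln N+O(1). \tag{6}$$

On the other hand, every deterministic half-blind algorithm ON satisfies

$$F(\mathrm{ON})\ge(A+v^2)\ln N-O(1)=\rho^*(1+v^2)\ln N-O(1), \tag{7}$$

where the constant depends only on $g$. The proof of equation (7) is given in Appendix D. Averaging over the random choices, equation (7) also holds for the expected costs of a randomized algorithm. If that algorithm is ρ-competitive, then equations (6) and (7) give $\rho\ge\rho^*$ as $N\to\infty$. ∎

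**Remark 5.4:** Neither Theorem 4.1 nor Theorem 5.3 depends on equal or zero production costs, provided $\mu>1$ in the former. After fixing $N$, replace the production cost $p$ of the machine of price $c$ by $(1-\eta)p+\eta g/c$. The new costs are positive, at most 1, and strictly decreasing in the price. An algorithm can compute them from the old ones, so they give it no information. All total costs change by a factor $1+O(\eta)$. For Theorem 4.1, one first replaces μ by a finite $\mu'<\mu$ with $\rho<\min\{\mu',5-4/\mu'\}$.

## 6 Competitive Ratio for Small γ

A blind algorithm must pay its first bill before it learns anything about the production costs. The γ-restriction limits this risk, and the following theorem shows that some such restriction is necessary.

**Theorem 6.1:** *Let $0<\gamma<1$ and $h=1/\sqrt\gamma$. On γ-restricted convex sequences, the optimal ratio of deterministic blind algorithms lies between $h$ and $h+5\sqrt h+5$. The ratio of any randomized blind algorithm is at least $h/2$.*

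**Proof:** Consider one request and two machines of prices 1 and $h$. The second has production cost 0, and the first has production cost either 0 or $h^2$. An algorithm that buys the second machine has ratio at least $h$ in the former case. An algorithm that does not has ratio at least $(1+h^2)/h$ in the latter case. A randomized algorithm takes one of these two actions with probability at least $1/2$.

For the upper bound, run RULER with $\theta=\sqrt h$ and $b=hc_0/2$. Obtain $a$ by halving $b$ until $a\le c_0\le2a$. Since $\theta>1$, Lemmas 3.1 and 3.2 give

$$\mathrm{RULER}(\sigma)\le2b+(4+\theta)(w_n-b)\le hc_0+(4+\theta)\big(\mathrm{OPT}(\sigma)+q_1/\theta\big).$$

If $x_1\le2b$, then $m_1$ is due at time 1, so $q_1\le Y\le\mathrm{OPT}(\sigma)$. The ratio is then at most $h+(4+\theta)(1+1/\theta)\le h+5\theta+5$.

Otherwise $\mathrm{OPT}(\sigma)>hc_0$, and $q_1\le h^2c_0<h\cdot\mathrm{OPT}(\sigma)$ by equation (2). The ratio is then at most $1+(4+\theta)(1+\theta)=h+5\theta+5$. ∎

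**Theorem 6.2:** *With half-blind algorithms, the ratios of Theorems 3.3 and 5.2 can be achieved without the γ-restriction, the other assumptions being unchanged.*

**Proof:** Those proofs use γ only to bound $q_1$, and $q_1\le c_0/3$ is enough. The first purchase does not depend on the production costs. Make it, observe its production cost $p$, and choose an integer $J\ge1$ with $p/J\le c_0/3$.

Now simulate the blind algorithm on the sequence in which each request is split into $J$ requests and all production costs are divided by $J$. A half-blind algorithm can compute the simulated bills. At each real time, it makes the purchases of the next $J$ simulated steps and then produces on its best machine. This costs no more than the simulation.

A normal optimal solution for the real sequence induces a normal solution for the simulated one, with the same $x_i$ and $Y$ for every $J$. So the proofs apply unchanged. ∎

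## 7 Concluding Remarks

We have shown that for $\gamma\ge2$, the constant 5 in Itoh's analysis of CONVEX is the exact deterministic competitive ratio of γ-restricted convex capital investment with hidden production costs. Hence any deterministic algorithm with a smaller ratio must use more than the price and the rank of machines that it has not bought.

The algorithm RULER handles late arrivals because each of its levels divides the next, whereas LADDER is best at the non-integer base $r^*$. This leaves the first of the following open problems:

1. Decide whether the randomized blind ratio is still $\rho^*$ when machines appear over time.
2. Determine the randomized blind ratio for finite spread μ.
3. Determine the optimal ratio when each machine comes with its own estimate of the production cost, accurate within a given factor.

## A Proof of Lemma 3.1

Assume that RULER makes $K$ purchases, of levels $s_1,\dots,s_K$. Each machine bought is better than the previous one, so its price is no lower. Hence $s_i$ divides $s_{i+1}$.

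If the $i$th purchase is made at time $j$, choose a multiple $u_i$ of $s_i$ in $(w_{j-2},w_{j-1}]$. We may take $u_1=b$, because $s_1\le b$ and both belong to $L$. The intervals for different times are disjoint, so $u_1<\dots<u_K\le w_n$.

Let $u_{K+1}=2\langle w_n\rangle>w_n$. This is a multiple of $s_K$, since $s_K\le w_n$ implies $s_K\le\langle w_n\rangle$. Thus for each $i\le K$, the numbers $u_i<u_{i+1}$ are both multiples of $s_i$, and so $s_i\le u_{i+1}-u_i$. The capital cost is therefore at most

$$\sum_{i=1}^K2s_i\le2(u_{K+1}-u_1)=4\langle w_n\rangle-2b .$$

## B Proof of Lemma 3.2

Let $\Delta_j=w_{j-1}-w_{j-2}$ for $1\le j\le n+1$. Then $w_n=\sum_j\Delta_j$, where $\Delta_1=b$ and $\Delta_j=q_{j-1}/\theta$ for $j\ge2$. Call a time $j\le n$ *late for* $m_i$ if the offline solution produces on $m_i$ at time $j$ and RULER produces on a worse machine.

The machine of RULER only improves. So the times that are late for $m_i$, if there are any, form an initial part $[u,d]$ of the interval in which $m_i$ is used. At these times $m_i$ is available but not due, for otherwise RULER would own a machine at least as good. Thus $(w_{u-2},w_{d-1}]$ contains no multiple of $\ell(x_i)$, and

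$$\sum_{j\text{ late for }m_i}\Delta_j\le\ell(x_i). \tag{8}$$

Let $o_j$ be the offline bill at time $j$. If $2\le j\le n$ and $j$ is not late, then $q_j\le o_j$, and so $\theta\Delta_j\le o_j+(q_{j-1}-q_j)$. All the differences $q_{j-1}-q_j$ are nonnegative. Hence these terms, together with $\theta\Delta_{n+1}=q_n$, sum to at most

$$Y+\sum_{j=2}^n(q_{j-1}-q_j)+q_n=Y+q_1. \tag{9}$$

If time 1 is late, equations (8) and (9) account for every $\Delta_j$, and the lemma follows from $b\ge a$. Otherwise no time is late for $m_1$. In that case we use $\Delta_1=b\le b-a+\ell(x_1)$ in place of equation (8) for $i=1$.

## C Proof of Lemma 5.1

Let $Q(r)=(r+2v\sqrt{r-1})/\ln r+v^2$ be the quadratic form of $M_r$ at the fixed vector $(1,v)$. The function $(1+v^2)\rho_r-Q(r)$ is nonnegative and vanishes at $r^*$, so its derivative vanishes there. Since $r^*$ is stationary for $\rho_r$, we get $Q'(r^*)=0$.

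Let $A'=Q(r^*)-v^2$ and $\varphi(r)=r+2v\sqrt{r-1}-A'\ln r$. For $r>1$ we have $\varphi(r)=(Q(r)-Q(r^*))\ln r$. Thus $\varphi(r^*)=\varphi'(r^*)=0$, while $\varphi(1)=1$. With $z=\sqrt{r-1}$,

$$r\varphi'(r)=1+z^2+v(z+1/z)-A' .$$

The right side is strictly convex in $z>0$ and tends to $+\infty$ at both ends. It is negative somewhere, because $\varphi(1)>\varphi(r^*)$. So $\varphi'$ has exactly two zeros $r'<r''$, and φ increases on $[1,r']$, decreases on $[r',r'']$, and increases afterwards.

Since $\varphi(r')>1$, we have $r^*=r''$, and hence $\varphi\ge0$ on $[1,\infty)$. It follows that

$$(1+v^2)\rho_r\ge Q(r)\ge Q(r^*)=(1+v^2)\rho_{r^*}$$

for all $r>1$. Therefore $\rho_{r^*}=\rho^*$ and $A'=A$.

## D Proof of Equation (7)

Let $c_1<\dots<c_K$ be the prices of the records of ON on $\sigma(N+1,N)$, bought at times $t_1\le\dots\le t_K$. Recall that $c_0=g$, and let $r_i=c_i/c_{i-1}\ge1$.

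On the flat sequence with $y$ requests, ON pays $y$ for production, and it pays $c_i$ whenever $t_i\le y$. So

$$\sum_y\alpha_y\,\mathrm{ON}(\sigma(N+1,y))\ge H+\sum_{i=1}^K\frac{c_i}{t_i}.$$

On $\sigma(x,N)$, it pays $c_i$ whenever $x>c_{i-1}$. Its production cost is at least $t_i-1$ if $c_{i-1}<x\le c_i$, and it is $N$ if $x>c_K$. The last case contributes $N/c_K$ if $c_K<N$, and so it always contributes at least $N/c_K-1$. Hence

$$\begin{aligned}\sum_x\beta_x\,\mathrm{ON}(\sigma(x,N))&\ge\sum_{i=1}^K\Big\{r_i+(t_i-1)\Big(\frac1{c_{i-1}}-\frac1{c_i}\Big)\Big\}+\frac N{c_K}-1\\&\ge\sum_{i=1}^K\Big\{r_i+\frac{t_i(r_i-1)}{c_i}\Big\}+\frac N{c_K}-2 .\end{aligned}$$

By the inequality of the arithmetic and geometric means, $t_i(r_i-1)/c_i+v^2c_i/t_i\ge2v\sqrt{r_i-1}$. We also have $z\ge A\ln(z/A)$ for any $z>0$. Thus Lemma 5.1 gives

$$\begin{aligned}F(\mathrm{ON})&\ge v^2H+A\sum_{i=1}^K\ln r_i+A\ln\frac{N}{Ac_K}-2\\&\ge(A+v^2)\ln N-A\ln(Ag)-2,\end{aligned}$$

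where the last inequality uses $\prod_ir_i=c_K/g$ and $H\ge\ln N$.
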